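# HOW MANY STEPSIZES DOES THE SPLIT PROXIMAL ALGORITHM HAVE?

Claude

*Autonomous unpublished manuscript*

*The stepsize of the Moudafi–Thakur split proximal algorithm is defined by an implicit equation. We show that this equation is solvable whenever the algorithm has not stopped, and that its solution is unique for all data exactly when the linear operator has norm at most 3. When the first objective function is quadratic, we determine the largest possible number of solutions. It is $2k+1$, where $k$, capped by the dimension, counts the terms of an explicit sequence $3,\ 7.07\ldots,\ 12.86\ldots$ that lie below the operator norm. The sequence is given by the largest Gauss–Radau nodes.*

**Keywords:** proximal split feasibility problem, proximal mappings, implicit stepsize, Gauss–Radau quadrature.

**MSC2010:** 47J25, 90C25, 41A55, 33C45.

## 1. Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are nonzero real Hilbert spaces, $\mathcal A\colon\mathcal H_1\to\mathcal H_2$ is bounded and linear, and $\lambda>0$. The functions $\varphi$ on $\mathcal H_1$ and $\psi$ on $\mathcal H_2$ are proper, convex and lower semicontinuous. We write $\psi_\lambda(y)$ for the minimum of $u\mapsto\psi(u)+\frac1{2\lambda}\|u-y\|^2$, and $\mathrm{prox}_{\lambda\psi}(y)$ for its minimizer. The proximal split feasibility problem is

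$$\min_{x\in\mathcal H_1}\{\varphi(x)+\psi_\lambda(\mathcal Ax)\}.\tag{1}$$

We call it *consistent* if $\mathcal A$ maps some minimizer of $\varphi$ to a minimizer of $\psi$. For the indicator functions $\varphi=\delta_C$ and $\psi=\delta_Q$ of closed convex sets, the consistent problem asks for $x\in C$ with $\mathcal Ax\in Q$. This is the split feasibility problem.

Building on López *et al.* [6], Moudafi and Thakur [9] proposed the following method, which is designed to need no information about $\|\mathcal A\|$.

**Algorithm 1.1**

1. Choose $x_0\in\mathcal H_1$.
2. Given $x_n$, put $w_n=(I-\mathrm{prox}_{\lambda\psi})\mathcal Ax_n$ and $v_n=(I-\mathrm{prox}_{\mu_n\lambda\varphi})x_n$, and let
$$h(x_n)=\tfrac12\|w_n\|^2,\qquad l(x_n)=\tfrac12\|v_n\|^2,\qquad \theta^2(x_n)=\|\mathcal A^*w_n\|^2+\|v_n\|^2.$$
Stop if $\theta(x_n)=0$.
3. Otherwise, with $0<\rho_n<4$, set
$$\mu_n=\rho_n\frac{h(x_n)+l(x_n)}{\theta^2(x_n)},\qquad x_{n+1}=\mathrm{prox}_{\mu_n\lambda\varphi}(x_n-\mu_n\mathcal A^*w_n).$$

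The vectors $\mathcal A^*w_n$ and $v_n$ are the ones denoted by $\nabla h(x_n)$ and $\nabla l(x_n)$ in this literature. Strongly convergent variants appear in [11, 15]. Yao, Postolache, Qin and Yao [14] pointed out that $\mu_n$ occurs on both sides of its own definition. Their algorithm, like that of Shehu and Iyiola [12], avoids the difficulty by working with $\mathrm{prox}_{\lambda\varphi}$.

**Remark 1.1.** Dropping the index $n$ and writing $w=(I-\mathrm{prox}_{\lambda\psi})\mathcal Ax$, the stepsize must solve

$$\mu=\frac\rho2\cdot\frac{\|w\|^2+\|x-\mathrm{prox}_{\mu\lambda\varphi}x\|^2}{\|\mathcal A^*w\|^2+\|x-\mathrm{prox}_{\mu\lambda\varphi}x\|^2}.\tag{2}$$

Whether the denominator vanishes does not depend on $\mu$ (Lemma 2.1). If it does not vanish, we call $x$ *active* and denote by $S(x)$ the set of positive solutions of (2).

The observation in [14] leaves a question that, as far as we know, has not been studied: *how many elements does $S(x)$ have?* The answer depends on the very norm that the algorithm was meant to avoid. For general convex data, $S(x)$ is never empty, and it is a singleton if $\|\mathcal A\|\le3$. If $\|\mathcal A\|>3$, it can be any nonempty compact subset of a certain interval (Theorem 3.1).

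Our main result concerns quadratic $\varphi$. For $k\ge1$, let $\zeta_k$ be the largest zero of $q_k$, and define $L_k$, as follows:

$$q_k(s)=\sum_{p=0}^k\binom kp^2\frac{(-s)^p}{p+1},\qquad L_k=\sqrt{1+(k+1)^2\zeta_k}.\tag{3}$$

Thus $L_1=3$, $L_2=\sqrt{28+9\sqrt6}\approx7.07$, $L_3\approx12.87$ and $L_4\approx20.34$. Theorem 3.2 says that a quadratic $\varphi$ can produce $2k+1$ stepsizes if and only if $\|\mathcal A\|>L_k$ and $\dim\mathcal H_1\ge k$. In infinite dimension the maximal number therefore grows like $2.19\sqrt{\|\mathcal A\|}$. Example 3.1 shows that the choice among the stepsizes can change the iteration count by a factor of order $\|\mathcal A\|^2$.

The closest earlier work concerns the equation $t\|x-\mathrm{prox}_{t\varphi}x\|=\text{const}$, used by Monteiro and Svaiter [7] and by Attouch, Marques Alves and Svaiter [1]. Its left side is strictly increasing, so the solution is unique. When the proximal residual is linear in $\mu$, equation (2) is a cubic, and its threshold $9=3^2$ is familiar from optical bistability [2]. Gauss–Radau rules have been used to bound the spectral integrals that arise in parameter choice [4]; here they determine a number of roots. Our proof uses Stieltjes' electrostatic method [13, §6.7] and the Markov–Krein argument for principal representations [5]. The new ingredient is Lemma 2.5, which shows that a family of rational Radau rules is extremal when all its poles coincide.

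## 2. Preliminaries

Fix $\rho>0$ and put $\gamma=\rho/2$. Recall that a proximity operator is firmly nonexpansive and is the gradient of a convex function [8].

**Lemma 2.1** ([1, Lemma 1.3], [3, Chapter II]). *For $t>0$, the function $\|x-\mathrm{prox}_{t\varphi}x\|$ is continuous and nondecreasing, and $t^{-1}\|x-\mathrm{prox}_{t\varphi}x\|$ is nonincreasing. They vanish if and only if $x$ minimizes $\varphi$. As $t\downarrow0$, the first tends to $0$ if $\varphi(x)<\infty$, and the second tends to $\min\{\|p\|:p\in\partial\varphi(x)\}$ if $\partial\varphi(x)\ne\emptyset$.*

The next lemma supplies our examples.

**Lemma 2.2.** *Let $w\in\mathcal H_2$ be a unit vector with $\kappa=\|\mathcal A^*w\|>0$. Put $e=\mathcal A^*w/\kappa$ and $x=Xe$, where $X>1/\kappa$.*

(i) *There is a finite convex quadratic $\psi$, minimized at $0$, with $(I-\mathrm{prox}_{\lambda\psi})\mathcal Ax=w$.*

(ii) *Let $r\colon(0,\infty)\to(0,X]$ be nondecreasing, with $r(m)/m$ nonincreasing. There is a $\varphi$, minimized at $0$, with $\|x-\mathrm{prox}_{m\gamma\lambda\varphi}x\|=r(m)$ for all $m>0$.*

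*Proof.* (i) Take $\psi(y)=\langle y,w\rangle^2/(2\lambda(\kappa X-1))$. Then $(I-\mathrm{prox}_{\lambda\psi})y=\langle y,w\rangle w/(\kappa X)$, and $\langle\mathcal Ax,w\rangle=\kappa X$.

(ii) Both coordinates of $(X-r(m),\,r(m)/m)$ are nonnegative and nonincreasing in $m$. These points and $(0,0)$ therefore form a monotone subset of $\mathbb R^2$. Such a set lies in the graph of $\partial g$ for some proper lower semicontinuous convex $g$ on $\mathbb R$ [10, §24]. Then $0$ minimizes $g$, and $\mathrm{prox}_{mg}X=X-r(m)$. Take $\varphi(y)=g(\langle y,e\rangle)/(\gamma\lambda)$. □

**Lemma 2.3.** *The polynomial $q_k$ has simple positive zeros $z_1<\dots<z_k=\zeta_k$, and*

$$\frac{2k+1}{z_i+1}=\frac2{z_i}+\sum_{\ell\ne i}\frac2{z_i-z_\ell},\qquad 2k+1+\sum_{i=1}^k\frac2{z_i}=(k+1)^2.\tag{4}$$

*The sequence $L_k$ is increasing and $L_k\sim2k^2/j_{0,1}$, where $j_{0,1}=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$.*

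*Proof.* The explicit formula for Jacobi polynomials [13, (4.3.2)] gives

$$q_k(s)=\frac{(-1)^k(1+s)^k}{k+1}\,P_k^{(0,1)}\Big(\frac{s-1}{s+1}\Big).$$

The zeros of $P_k^{(0,1)}$ are the free nodes of the Gauss–Radau rule with fixed node $-1$. They are simple and lie in $(-1,1)$. The largest one, $\cos\vartheta_k$, increases with $k$, and $k\vartheta_k\to j_{0,1}$ [13, Theorems 3.3.1, 3.3.2 and 8.1.2]. Since $\zeta_k=\cot^2(\vartheta_k/2)$, the assertions about $L_k$ follow.

Comparing coefficients shows that $U(s)=sq_k(s)$ satisfies

$$s(1+s)U''-(2k+1)sU'+(k+1)^2U=0.$$

Evaluating $U''/U'$ at $z_i$ gives the first identity in (4). The second follows from $\sum_i1/z_i=-q_k'(0)=k^2/2$. □

For an integer $p\ge1$ and a list $\xi_1,\dots,\xi_N$ of positive numbers, let $V_p(\xi_1,\dots,\xi_N)$ be the span of the functions $s\mapsto(s+\xi)^{-p-i}$. Here $\xi$ runs through the list, and $i\ge0$ is less than the multiplicity of $\xi$ in the list. This space has dimension $N$. The following Chebyshev property is classical (cf. [5]).

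**Lemma 2.4.** *A nonzero $f\in V_p(\xi_1,\dots,\xi_N)$ has at most $N-1$ zeros in $[0,\infty)$, counted with multiplicity.*

*Proof.* The case $N=1$ is clear. For $N>1$, put

$$\Delta f=(s+\xi_1)^{1-p}\big((s+\xi_1)^pf\big)'.$$

Then

$$\Delta(s+\xi)^{-p-i}=-i(s+\xi)^{-p-i}+(p+i)(\xi-\xi_1)(s+\xi)^{-p-i-1},$$

so $\Delta f\in V_{p+1}(\xi_2,\dots,\xi_N)$. If $\Delta f=0$, then $f$ is a multiple of $(s+\xi_1)^{-p}$ and has no zeros. Otherwise apply induction and Rolle's theorem. □

We now come to the key lemma.

**Lemma 2.5.** *Let $k\ge1$, $N=2k+1$ and $\xi_1,\dots,\xi_N>0$. There are nodes $0=s_0<s_1<\dots<s_k$ and weights $\omega_0,\dots,\omega_k>0$ such that*

$$\sum_{i=0}^k\frac{\omega_i}{(\xi+s_i)^2}-\frac1\xi=\frac{\prod_{j=1}^N(\xi_j-\xi)}{\xi^2\prod_{i=1}^k(\xi+s_i)^2},\tag{5}$$

$$\frac1{\omega_0}=\sum_{j=1}^N\frac1{\xi_j}+\sum_{i=1}^k\frac2{s_i},\tag{6}$$

$$L_k^2-1\le\frac{s_k}{\omega_0}\le\frac{\max_j\xi_j}{\min_j\xi_j}\,(L_k^2-1).\tag{7}$$

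*The first inequality in* (7) *is strict unless all the $\xi_j$ are equal.*

*Proof.* In this proof the indices $i,\ell$ run from $1$ to $k$. On the set $0\le s_1\le\dots\le s_k$, consider

$$\Pi(s)=\frac{\prod_is_i^2\prod_{i<\ell}(s_\ell-s_i)^2}{\prod_{i,j}(s_i+\xi_j)}.$$

It vanishes on the boundary. Since $|s_\ell-s_i|\le(1+s_\ell)(1+s_i)$, it is at most a constant times $\prod_i(1+s_i)^{-1}$. Hence it has an interior maximizer, at which

$$\sum_{j=1}^N\frac1{s_i+\xi_j}=\frac2{s_i}+\sum_{\ell\ne i}\frac2{s_i-s_\ell}\qquad(1\le i\le k).\tag{8}$$

Let $E(\xi)$ be the right side of (5). Its poles $-s_0,\dots,-s_k$ are double, with positive leading coefficients $\omega_0,\dots,\omega_k$. By (8), the logarithmic derivative of $(\xi+s_i)^2E(\xi)$ vanishes at $-s_i$ for $i\ge1$, so the residues at these points are zero. Since $E(\xi)\sim-1/\xi$ at infinity, the residue at $0$ is $-1$. This proves (5). Computing the last residue directly gives (6).

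To prove (7), define $t(s)$ for $s\ge0$ by

$$\frac N{s+t(s)}=\sum_j\frac1{s+\xi_j}.$$

Then $\min_j\xi_j\le t(s)\le\max_j\xi_j$. By the Cauchy–Schwarz inequality,

$$t'(s)=\frac{N\sum_j(s+\xi_j)^{-2}}{\big(\sum_j(s+\xi_j)^{-1}\big)^2}-1\ge0,$$

with strict inequality unless all the $\xi_j$ are equal.

Put $t_i=t(s_i)$ and $c_i=s_i/z_i$. Multiply (8) by $s_i$, multiply the first identity in (4) by $z_i$, and subtract. After multiplication by $(z_i+1)/z_i$, the result is

$$N\frac{c_i-t_i}{s_i+t_i}+\sum_{\ell\ne i}\frac{2z_\ell(z_i+1)}{(s_i-s_\ell)(z_i-z_\ell)}(c_i-c_\ell)=0.\tag{9}$$

Every coefficient of $c_i-c_\ell$ in (9) is positive.

We claim that $c_1\le\dots\le c_k$. Suppose not, and choose indices $a<b$ for which $c_a-c_b>0$ is largest. This choice implies

$$c_\ell\le c_a\quad(\ell\le b),\qquad c_\ell\ge c_b\quad(\ell\ge a).$$

Set $B_{ii}=0$ and

$$B_{i\ell}=2z_\ell\,\frac{s_i+t_a}{s_i-s_\ell}\cdot\frac{z_i+1}{z_i-z_\ell}>0\qquad(i\ne\ell).$$

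For fixed $\ell$, this quantity increases with $i$ when $i<\ell$ and decreases with $i$ when $i>\ell$. The function $t\mapsto(c_b-t)/(s_b+t)$ is decreasing, and $t_a\le t_b$. Therefore (9) yields

$$\begin{aligned}N(c_a-t_a)+\sum_\ell B_{a\ell}(c_a-c_\ell)&=0,\\ N(c_b-t_a)+\sum_\ell B_{b\ell}(c_b-c_\ell)&\ge0.\end{aligned}\tag{10}$$

For every $\ell$ we have $B_{a\ell}(c_a-c_\ell)\ge B_{b\ell}(c_b-c_\ell)$, by the following three cases.

- If $\ell<a$, then $B_{a\ell}\ge B_{b\ell}$ and $c_a-c_\ell\ge\max\{0,c_b-c_\ell\}$.
- If $a\le\ell\le b$, the left side is nonnegative and the right side is nonpositive.
- If $\ell>b$, then $B_{a\ell}\le B_{b\ell}$ and $c_b-c_\ell\le\min\{0,c_a-c_\ell\}$.

Subtracting the two lines of (10) now gives $N(c_a-c_b)\le0$, a contradiction. The claim is proved.

It follows that the sum in (9) is nonpositive for $i=1$ and nonnegative for $i=k$. Hence

$$\min_j\xi_j\le t(0)\le t_1\le c_1\le\dots\le c_k\le t_k\le\max_j\xi_j.$$

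By (6),

$$\frac{s_k}{\omega_0}=z_k\Big(N\frac{c_k}{t(0)}+\sum_i\frac2{z_i}\cdot\frac{c_k}{c_i}\Big).$$

All the ratios $c_k/t(0)$ and $c_k/c_i$ lie between $1$ and $\max_j\xi_j/\min_j\xi_j$. The second identity in (4) therefore gives (7). If the $\xi_j$ are not all equal, then $t(0)<t_1\le c_k$, and the first inequality is strict. □

## 3. Main results

We begin with general convex data. In both theorems of this section, $\mathcal A$, $\lambda>0$ and $\rho>0$ are arbitrary but fixed.

**Theorem 3.1.** (i) *For all $\varphi$, $\psi$ and every active $x$, the set $S(x)$ is nonempty and compact.*

(ii) *Any two distinct $\mu,\mu'\in S(x)$ satisfy*

$$\sqrt{\mu/\mu'}+\sqrt{\mu'/\mu}\le\|\mathcal A\|-1.\tag{11}$$

*In particular, $S(x)$ is a singleton if $\|\mathcal A\|\le3$.*

(iii) *If $\eta>1$ and $\sqrt\eta+1/\sqrt\eta<\|\mathcal A\|-1$, then for some consistent problem and some active $x$, the set $S(x)$ contains two numbers with ratio $\eta$.*

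(iv) *If $\|\mathcal A\|>3$, there is an interval with $\rho/6$ in its interior, every nonempty compact subset of which equals $S(x)$ for some consistent problem and some active $x$.*

*Proof.* Write $\mu=\gamma m$ and $r(m)=\|x-\mathrm{prox}_{m\gamma\lambda\varphi}x\|$. If $w=0$, then $S(x)=\{\gamma\}$. Otherwise put $\kappa=\|\mathcal A^*w\|/\|w\|\le\|\mathcal A\|$. Equation (2) becomes

$$m=\Phi(m):=\frac{1+r(m)^2/\|w\|^2}{\kappa^2+r(m)^2/\|w\|^2}.$$

If $\kappa\le1$, then $\Phi$ is continuous, nonincreasing and at least $1$, so it has exactly one fixed point. If $\kappa>1$, then $\Phi$ is continuous with values in $[\kappa^{-2},1)$, so its fixed points form a nonempty compact subset of that interval. This proves (i).

From now on let $\kappa>1$. The fixed points are the solutions $m\in[\kappa^{-2},1)$ of

$$\frac{r(m)}{\|w\|}=R(m):=\sqrt{\frac{\kappa^2m-1}{1-m}}.\tag{12}$$

The function $R$ is strictly increasing. For $\kappa^{-2}\le m<m'<1$ and $p=1-m-m'$, a direct computation gives

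$$\frac{R(m)^2}{m^2}-\frac{R(m')^2}{m'^2}=\frac{(m'-m)\big[(\kappa^2mm'-m-m')p-mm'\big]}{m^2m'^2(1-m)(1-m')}.$$

If $p\le0$, the bracket is negative, because $\kappa^2mm'-m-m'\ge-m$ and $-mp<mm'$. Consequently,

$$\frac{R(m)}m\ge\frac{R(m')}{m'}\iff p>0\ \text{ and }\ \frac1m+\frac1{m'}+\frac1p\le\kappa^2.\tag{13}$$

The same equivalence holds with both weak inequalities made strict.

(ii) By Lemma 2.1, two solutions $m<m'$ of (12) satisfy the left side of (13). The Cauchy–Schwarz inequality then gives

$$\kappa^2\ge(m+m'+p)\Big(\frac1{m'}+\frac1m+\frac1p\Big)\ge\Big(\sqrt{\frac m{m'}}+\sqrt{\frac{m'}m}+1\Big)^2.$$

This is (11), whose left side exceeds $2$.

(iii) Choose a unit vector $w$ with $\kappa=\|\mathcal A^*w\|>1+\sqrt\eta+1/\sqrt\eta$. Take $m,m',p$ proportional to $1,\eta,\sqrt\eta$, with sum $1$. The right side of (13) then holds. It implies $\kappa^2m>1$ and $\kappa^2m'>2$, so $X:=R(m')>1$. The function

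$$r(t)=\min\{tR(m)/m,\ X\}$$

agrees with $R$ at $m$ and $m'$. Lemma 2.2 realizes $w$ and $r$ by a consistent problem.

(iv) Choose a unit vector $w$ with $\kappa=\|\mathcal A^*w\|>3$. By continuity, there is a compact interval $J$, with $1/3$ in its interior, such that $p>0$ and $1/m+1/m'+1/p<\kappa^2$ for all $m,m'\in J$. On $J$ we have $R>1$, and $R(m)/m$ is strictly decreasing.

Let $D\subset J$ be nonempty and compact, with least element $m_0$ and greatest element $m_1$. Define

$$r(m)=\max\Big\{R(m_0),\ \max_{t\in D}R(t)\min\{1,m/t\}\Big\}.$$

This function satisfies the hypotheses of Lemma 2.2 with $X=R(m_1)$. For $m\in[m_0,m_1]$ and $t\in D$, we have $R(t)\min\{1,m/t\}\le R(m)$, with equality only for $t=m$. Moreover, $r>R$ on $[\kappa^{-2},m_0)$ and $r<R$ on $(m_1,1)$. The solution set of (12) is therefore exactly $D$, and $\gamma J$ is the required interval. □

We call $\varphi$ *quadratic* if its proximity operators are affine. This covers the functions $\frac12\langle By,y\rangle+\langle c,y\rangle$ with $B$ bounded, self-adjoint and positive semidefinite, and also their restrictions to closed affine subspaces.

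**Theorem 3.2.** *Let $k$ be the largest positive integer with $k\le\dim\mathcal H_1$ and $L_k<\|\mathcal A\|$, and let $k=0$ if there is none. As $\varphi$ ranges over the quadratic functions, $\psi$ over all proper lower semicontinuous convex functions, and $x$ over the active points,*

$$\max\,\#S(x)=2k+1.$$

*The maximum is attained by a consistent problem in which both $\varphi$ and $\psi$ are finite quadratic functions.*

*Proof.* **Step 1: reduction to a scalar function.** Let $\varphi$ be quadratic. By the proof of Theorem 3.1, $S(x)$ is a singleton unless $w\ne0$ and $\kappa>1$, so assume both. Put

$$K=\kappa^2-1,\qquad\xi=\frac m{1-m}\in(0,\infty).$$

In this variable, (12) reads

$$1+r(m)^2/\|w\|^2=K\xi.\tag{14}$$

Let $T$ be the linear part of $P=\mathrm{prox}_{\gamma\lambda\varphi}$. Since $P$ is a firmly nonexpansive gradient, $T$ is self-adjoint and $0\le T\le I$. The vector $d_m=x-\mathrm{prox}_{m\gamma\lambda\varphi}x$ satisfies $d_m/m\in\gamma\lambda\,\partial\varphi(x-d_m)$. Hence

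$$x-d_m=P(x-d_m+d_m/m)=Px+Td_m/\xi,$$

that is, $d_m=\xi(\xi I+T)^{-1}(x-Px)$. If $\nu$ denotes the spectral measure of $T$ at $x-Px$, then

$$r(m)^2=\xi^2\int_{[0,1]}\frac{d\nu(s)}{(\xi+s)^2}.$$

Let $\varepsilon_0$ be the unit mass at $0$, and put $\sigma=K^{-1}(\varepsilon_0+\|w\|^{-2}\nu)$. By (14), the elements of $S(x)$ correspond bijectively to the positive zeros of

$$F(\xi)=\int_{[0,1]}\frac{d\sigma(s)}{(\xi+s)^2}-\frac1\xi.\tag{15}$$

**Step 2: the upper bound.** Suppose that $\#S(x)\ge2n$ for some $n\ge1$. We must show that $n\le k$.

If $\dim\mathcal H_1=d<\infty$, then $\sigma$ is supported on $0$ and at most $d$ other points. Clearing denominators in (15) gives a nonzero polynomial of degree at most $2d+1$. Thus $n\le\dim\mathcal H_1$. It remains to prove that $\|\mathcal A\|>L_n$.

The function $F$ is analytic on $(0,\infty)$. It is positive near $0$, because $\sigma(\{0\})\ge1/K$, and it is negative near infinity. It therefore has finitely many zeros, with odd total multiplicity. So we can select zeros $\xi_1,\dots,\xi_{2n+1}$, not all equal, each listed no more often than its multiplicity.

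Apply Lemma 2.5 to this list, with $n$ in place of $k$. Both (5) and (15) vanish at the listed points to the listed orders. Subtracting them and differentiating in $\xi$, we obtain

$$\int_{[0,1]}f\,d\sigma=\sum_{i=0}^n\omega_if(s_i)\qquad\text{for all }f\in V:=V_2(\xi_1,\dots,\xi_{2n+1}).\tag{16}$$

Since $\dim V=2n+1$, we may prescribe $2n$ zeros in $[0,\infty)$, with multiplicities, for a nonzero element of $V$. By Lemma 2.4, that element has exactly the prescribed zeros and multiplicities.

First prescribe double zeros at $s_1,\dots,s_n$. After a change of sign if necessary, this gives $f_1\ge0$ on $[0,\infty)$ with $f_1(0)>0$. By (16), $\sigma(\{0\})f_1(0)\le\omega_0f_1(0)$. Hence

$$\omega_0\ge1/K.\tag{17}$$

Next we show that $s_n\le1$. Suppose that $s_n>1$. Prescribe simple zeros at $0$ and $s_n$, and double zeros at $s_1,\dots,s_{n-1}$. The resulting function $f_2$ does not change sign on $[0,1]$, and $\int f_2\,d\sigma=0$ by (16). So $\sigma$ is concentrated on $\{s_0,\dots,s_{n-1}\}$. Now choose $f_3\in V$ with simple zeros at these $n$ points and at $n$ points larger than $s_n$. Then (16) gives $0=\omega_nf_3(s_n)\ne0$, which is impossible.

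Combining $s_n\le1$ with (17) and the strict form of (7), we find

$$\|\mathcal A\|^2-1\ge K\ge\frac{s_n}{\omega_0}>L_n^2-1.$$

Therefore $n\le k$, and $\#S(x)\le2k+1$.

**Step 3: attainment.** If $k=0$, take $\varphi=\frac12\|\cdot\|^2$, $\psi=0$ and $x\ne0$.

Let $k\ge1$. Choose a unit vector $w$ with $\kappa=\|\mathcal A^*w\|>L_k$, and put $K=\kappa^2-1$. Choose distinct $\xi_1,\dots,\xi_{2k+1}$ so close to $1$ that the right side of (7) is less than $K$. Relations (5)–(7) are preserved when all the $\xi_j$, $s_i$ and $\omega_i$ are multiplied by one positive constant. We may therefore assume that $\omega_0=1/K$. Then (7) gives $s_k<1$.

Define

$$X^2=\sum_{i=1}^k\frac{K\omega_i}{(1-s_i)^2},\qquad X>0.$$

At $\xi=\max_j\xi_j$, relations (5) and (6) give

$$X^2\ge\sum_{i=1}^k\frac{K\omega_i\xi^2}{(\xi+s_i)^2}=K\xi-1>2k.$$

So Lemma 2.2(i) provides $x=Xe$ and a quadratic $\psi$ with residual $w$. Since $\dim\mathcal H_1\ge k$, there are orthonormal vectors $e_1,\dots,e_k$ such that

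$$x=\sum_{i=1}^k\frac{\sqrt{K\omega_i}}{1-s_i}\,e_i.$$

Set

$$\varphi(y)=\frac1{2\gamma\lambda}\sum_{i=1}^k\Big(\frac1{s_i}-1\Big)\langle y,e_i\rangle^2.$$

Both $\varphi$ and $\psi$ are minimized at $0$, so the problem is consistent. Furthermore, $Te_i=s_ie_i$ and $x-Px=\sum_i\sqrt{K\omega_i}\,e_i$. The function $F$ in (15) is thus the left side of (5), which has exactly $2k+1$ positive zeros. This finishes the proof. □

Theorem 3.2 and Lemma 2.3 give the following growth law.

**Corollary 3.1.** *Let $\mathcal H_1$ be infinite-dimensional. The largest possible number of stepsizes for quadratic $\varphi$ depends only on $\|\mathcal A\|$, and equals*

$$(1+o(1))\sqrt{2j_{0,1}\|\mathcal A\|}\qquad\text{as }\|\mathcal A\|\to\infty.$$

**Remark 3.1.** The convergence theorem of [9] also requires $\epsilon\le\rho_n\le4h(x_n)/(h(x_n)+l(x_n))-\epsilon$. This does not restore uniqueness. In the constructions above, $X$ does not depend on $\rho$, and $h/(h+l)\ge1/(1+X^2)$ at every solution of (2). For $\rho<4/(1+X^2)$, all those solutions meet the requirement at $x$, for sufficiently small $\epsilon$.

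The ambiguity can persist along a whole trajectory and determine its speed.

**Example 3.1.** Let $\mathcal H_1=\mathcal H_2=\mathbb R$ and $\mathcal Ax=Lx$ with $L\ge6$. Take $\lambda=1$, $\rho_n=2$,

$$\varphi(y)=\frac{y^2}2,\qquad\psi(y)=\frac{y^2}{2(3L^2-1)}.$$

At every $x_n\ne0$, Algorithm 1.1 reads

$$\frac{\mu_n-L^{-2}}9=\frac{\mu_n^2(1-\mu_n)}{(1+\mu_n)^2},\qquad x_{n+1}=\frac{1-\mu_n/3}{1+\mu_n}\,x_n.$$

In the first equation, the left side minus the right side has signs $-,+,-,+$ at $L^{-2}$, $2L^{-2}$, $1/3$, $1$. So there are three stepsizes at every iteration. Always taking the largest gives $|x_n|\le(2/3)^n|x_0|$. Always taking the smallest gives $|x_n|\ge\big(1-\frac8{3L^2}\big)^n|x_0|$.

Finally, we return to the split feasibility problem. For $\varphi=\delta_C$, equation (2) is explicit, since $\mathrm{prox}_{\mu\lambda\varphi}=\mathrm{proj}_C$. Up to additive constants, indicator functions are the only functions that escape the threshold $3$.

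**Corollary 3.2.** *Fix $\rho>0$, $\varphi$ and $\mathcal A$ with $\|\mathcal A\|>3$. The set $S(x)$ is a singleton for all $\lambda$, all $\psi$ and all active $x$ if and only if $\varphi$ is constant on its domain. Otherwise $\#S(x)\ge3$ for some $\lambda$, some $\psi=\delta_{\{b\}}$ and some active $x$, where the problem is not required to be consistent.*

*Proof.* If $\varphi$ is constant on its domain, the right side of (2) does not depend on $\mu$.

Otherwise, choose $y$ with $\inf\varphi<\varphi(y)<\infty$. By Lemma 2.1 and lower semicontinuity, the point $x=\mathrm{prox}_{t\varphi}y$ does not minimize $\varphi$ when $t$ is small. Since $\partial\varphi(x)\ne\emptyset$, the number $c=\min\{\|p\|:p\in\partial\varphi(x)\}$ is finite and positive.

Choose a unit vector $w_0$ with $\kappa=\|\mathcal A^*w_0\|>3$. Take $m<m'$ in the interval $J$ from the proof of Theorem 3.1(iv), and a number $g$ with $R(m')/m'<g<R(m)/m$. Put

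$$b=\mathcal Ax-\frac{\gamma\lambda c}{g}\,w_0,\qquad\psi=\delta_{\{b\}}.$$

Then $w=\gamma\lambda c\,w_0/g$, and Lemma 2.1 gives $r(u)/\|w\|\to gu$ as $\lambda\downarrow0$, for each $u>0$. For small $\lambda$, the function $r/\|w\|-R$ is therefore positive at $\kappa^{-2}$, negative at $m$, positive at $m'$ and negative near $1$. Hence (12) has at least three solutions. □
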